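# The split feasibility iteration without semi-compactness: one odd mapping, a linear counterexample and a sharp spectral condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. approached the split feasibility problem in real Hilbert spaces by an iteration that applies the powers $S^n$ and $T^n$ at step $n$. They obtained strong convergence when $S$ is semi-compact. We study the same iteration without compactness.

When $T=I$ it is Schu's iteration. We prove that it then converges strongly for every odd asymptotically nonexpansive $S$ whose constants satisfy $\sum(k_n-1)\log n<\infty$. This does not extend to the split problem. We construct a linear isometry $A$ and an orthogonal operator $T$ for which, with $S=I$, strong convergence fails for every admissible choice of parameters, although the iteration without powers converges strongly.

A sector condition on $S$ and $T$, satisfied by proximal mappings of even convex functions, restores strong convergence. For normal operators with spectra in $\{\lambda:|1-\lambda|\eta(|1-\lambda|)\le1-|\lambda|^2\}$, where $0<\eta\le1$ is nondecreasing, strong convergence holds for all data and all admissible parameters if and only if $\int_0^1\eta(u)\,du/u=\infty$.

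**Keywords:** split feasibility problem; asymptotically nonexpansive mapping; odd mapping; semi-compactness; strong convergence

## 1 Introduction

All Hilbert spaces in this paper are real, and $F(G)$ denotes the set of fixed points of a mapping $G$. The spectrum of an operator is that of its complexification. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the running indices, and $a\asymp b$ if also $b\lesssim a$.

The split feasibility problem goes back to Censor and Elfving [1], and its fixed point form to Censor and Segal [2]; see also Moudafi [3]. Given a bounded linear operator $A:H_1\to H_2$ and mappings $S:H_1\to H_1$, $T:H_2\to H_2$, one seeks a point of
$$\Gamma=\{x\in F(S):Ax\in F(T)\}.\tag{1.1}$$
For total quasi-asymptotically nonexpansive mappings, Wang et al. [4] studied the iteration
$$u_n=x_n+\gamma A^*(T^n-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS^nu_n.\tag{1.2}$$
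We call its parameters *admissible* if, as in [4],
$$\alpha_n\in[0,1],\qquad0<\liminf\alpha_n\le\limsup\alpha_n<1,\qquad\gamma>0,\qquad\gamma\|A\|^2<1.$$
Under Lipschitz, demi-closedness, growth and summability assumptions, they proved weak convergence to a point of $\Gamma$ when $\Gamma\ne\emptyset$. For strong convergence they assumed that $S$ is semi-compact. Compactness plays the same role in Schu's theorem [5] for one mapping. Later work, such as [6], obtains strong convergence by changing the algorithm.

Some additional hypothesis is to be expected, in view of the examples of Genel and Lindenstrauss [7] and Hundal [8]. For iterations without powers, however, symmetry can replace compactness. By a theorem of Baillon, Bruck and Reich [9], the iterates of an odd averaged nonexpansive mapping converge strongly. This covers all linear averaged mappings. Bruck [10] had proved a corresponding result for gradient flows of even convex functions, and Wittmann [11] proved strong convergence of the Cesàro means of odd asymptotically nonexpansive mappings. Each of these results concerns an orbit of a fixed mapping or semigroup, whereas the mapping in (1.2) changes at every step.

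Our aim is to find out whether symmetry can replace semi-compactness in (1.2) itself. For one mapping it can, under a slightly stronger summability assumption (Theorem 3.1). For the split problem, even linearity is insufficient (Theorem 3.2). We then give a sector condition that suffices (Theorem 3.3) and show that it is sharp for normal operators when all admissible parameters are allowed (Theorem 3.4).

## 2 Preliminaries

This section contains the definitions and the estimates for powers used in Section 3.

**Definition 2.1** Let $K=-K$ be a nonempty closed convex subset of a Hilbert space, and let $S:K\to K$.

(1) $S$ is *odd* if $S(-x)=-Sx$ for all $x\in K$.

(2) $S$ is *$\{\nu_n\}$-asymptotically nonexpansive* if $0\le\nu_n\to0$ and
$$\|S^nx-S^ny\|^2\le(1+\nu_n)\|x-y\|^2\qquad(x,y\in K,\ n\ge1).$$
We put $\nu_0=0$, $k_n=\sqrt{1+\nu_n}$ and $L=\sup k_n$.

(3) $S$ is *semi-compact* if every bounded sequence with $\|x_n-Sx_n\|\to0$ has a strongly convergent subsequence.

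A mapping satisfying (1) and (2) fixes $0$. It is uniformly $L$-Lipschitzian and total quasi-asymptotically nonexpansive in the sense of [4].

For example, on the unit ball of $\ell^2$ consider the odd version of the Goebel–Kirk mapping [12],
$$S(x_1,x_2,\dots)=(0,x_1|x_1|,a_2x_2,a_3x_3,\dots),\qquad a_j=2^{-2^{1-j}}.$$
It satisfies (2) with $k_n=2\prod_{j=2}^na_j$, so $\nu_n=O(2^{-n})$. It is not nonexpansive. It is not semi-compact either, as the vectors $n^{-1/2}(e_{n+1}+\dots+e_{2n})$ show.

**Lemma 2.2** *Let $S$ be odd and $\{\nu_n\}$-asymptotically nonexpansive, and let $x,y\in K$ have norm at most $R$. Put*
$$D_j(z)=\|z\|^2-\|S^jz\|^2,\qquad\rho=\|Sx-x\|+\|Sy-y\|,\qquad\omega_j=\min\{\nu_j,j\rho\}.$$
*There is $C=C(L,R)$ with the following properties.*

*(a) For $i,j,k\ge0$ we have $D_j(S^ix)\ge-C\omega_j$ and*
$$|\langle S^{i+j}x,S^{k+j}y\rangle-\langle S^ix,S^ky\rangle|\le\tfrac12D_j(S^ix)+\tfrac12D_j(S^ky)+C\omega_j.\tag{2.1}$$

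*(b) For $h\ge0$ and $t\ge1$,*
$$\begin{aligned}&\Big|\Big\langle S^hx-x,\sum_{k=0}^{t-1}S^ky\Big\rangle+\Big\langle\sum_{i=1}^hS^ix,S^ty-y\Big\rangle\Big|\\&\qquad\le\frac t2D_h(x)+\frac h2D_t(y)+C\Big(\sum_{j\ge1}\omega_j+(h+t)\,\omega_{\min\{h,t\}}\Big).\end{aligned}\tag{2.2}$$

*Proof* (a) Put $\xi=S^ix$ and $\zeta=S^ky$. By oddness,
$$\|S^j\xi\pm S^j\zeta\|^2\le(1+\nu_j)\|\xi\pm\zeta\|^2,\qquad\|S^j\xi\|^2\le(1+\nu_j)\|\xi\|^2.$$
Expanding gives both assertions with $\nu_j$ in place of $\omega_j$. Moreover, $\|S^j\xi-\xi\|+\|S^j\zeta-\zeta\|\le Lj\rho$. Hence the left side of (2.1), $|D_j(\xi)|$ and $|D_j(\zeta)|$ are all $O(j\rho)$. This gives both assertions with $j\rho$ in place of $\omega_j$.

(b) In the integer rectangle $[0,h]\times[0,t]$, consider the $h+t$ diagonals $i-k=d$ with $1-t\le d\le h$. Their first points are $(0,k)$ for $0\le k<t$ and $(i,0)$ for $1\le i\le h$. Their last points are $(h,k)$ for $0\le k<t$ and $(i,t)$ for $1\le i\le h$. Thus, for any function $f$,
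$$\sum_d\big(f(\text{last})-f(\text{first})\big)=\sum_{k=0}^{t-1}\big(f(h,k)-f(0,k)\big)+\sum_{i=1}^h\big(f(i,t)-f(i,0)\big).$$
For $f(i,k)=\langle S^ix,S^ky\rangle$, this is the expression inside the modulus in (2.2). For $f(i,k)=-\|S^ix\|^2-\|S^ky\|^2$, it equals $tD_h(x)+hD_t(y)$.

Apply (2.1) to the two ends of each diagonal and add. Each length smaller than $\min\{h,t\}$ occurs at most twice, and all other diagonals have length $\min\{h,t\}$. This gives (2.2). ∎

**Definition 2.3** A *gauge* is a nondecreasing function $\eta:(0,2]\to(0,1]$. Let $G:H\to H$, $p\in F(G)$ and $D(x)=\|x-p\|^2-\|Gx-p\|^2$. We call $G$ *$\eta$-sectorial at $p$* if $D\ge0$ and, for some $\kappa\ge0$,
$$\langle Gx-x,y-p\rangle\le\kappa\big(D(x)+D(y)\big)+\frac{\sqrt{D(x)D(y)}}{\eta(\delta)}+\delta\|x-p\|\|y-p\|\tag{2.3}$$
for all $x,y\in H$ and $\delta\in(0,1]$. We also put
$$\Omega_\eta=\{1\}\cup\{\lambda\in\mathbb C:|\lambda|<1,\ |1-\lambda|\,\eta(|1-\lambda|)\le1-|\lambda|^2\}.$$

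**Proposition 2.4** *(a) The proximal mapping of an even, proper, lower semicontinuous convex function is $\eta$-sectorial at $0$ for every gauge. This includes projections onto nonempty symmetric closed convex sets.*

*(b) A normal operator with spectrum in $\Omega_\eta$ is $\eta$-sectorial at $0$.*

*Proof* (a) Normalize the function $f$ by $f(0)=\min f=0$. The inclusions $x-Gx\in\partial f(Gx)$ and $y-Gy\in\partial f(Gy)$ give
$$\langle x-Gx,-Gy-Gx\rangle\le f(-Gy)=f(Gy)\le\langle y-Gy,Gy\rangle.$$
Add the inequality $\langle Gx-x,y-Gy\rangle\le\frac12\|x-Gx\|^2+\frac12\|y-Gy\|^2$. Since $D(x)=\|x-Gx\|^2+2\langle x-Gx,Gx\rangle$, we obtain $\langle Gx-x,y\rangle\le\frac12(D(x)+D(y))$.

(b) Split the spectral integral for $\langle Gx-x,y\rangle$ into two parts. The part over $|1-\lambda|\le\delta$ has modulus at most $\delta\|x\|\|y\|$. Elsewhere $|1-\lambda|\le(1-|\lambda|^2)/\eta(\delta)$, and the Cauchy–Schwarz inequality gives (2.3) with $\kappa=0$. ∎

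**Lemma 2.5** *Let $G$ be $\eta$-sectorial at $0$, and write $D_m(z)=\|z\|^2-\|G^mz\|^2$. Let $\|x\|,\|y\|\le R$, $1\le s\le t$ and $t\ge2$. Put*
$$d=D_s(x)+\|G^sx-x\|^2,\qquad d'=D_t(y),\qquad q_t=1/\eta(t^{-3}).$$
*Then, with constants depending only on $\kappa$ and $R$,*
$$\langle G^sx-x,y\rangle\lesssim d+d'+q_t\sqrt{dd'}+t^{-2},\tag{2.4}$$
$$\|Gy-y\|^2\lesssim q_td'+t^{-2}.\tag{2.5}$$

*Proof* Choose $k\in[1,t-1]$ such that $y'=G^ky$ satisfies $D(y')\le2d'/t$. Let $\|z\|\le R$ and $0\le m\le t$. Add (2.3), with $\delta=t^{-3}$, over the pairs $(G^iz,y')$ for $0\le i<m$. The Cauchy–Schwarz inequality gives
$$\langle G^mz-z,y'\rangle\lesssim D_m(z)+d'+q_t\sqrt{D_m(z)d'}+t^{-2}.\tag{2.6}$$
For $i=0,1$, take $z=G^iy$ and $m=k-i$. Then
$$\|G^iy-y'\|^2=D_m(z)+2\langle G^mz-z,y'\rangle\lesssim q_td'+t^{-2},$$
which proves (2.5). To obtain (2.4), take $z=x$ and $m=s$ in (2.6), and add $\langle G^sx-x,y-y'\rangle\le\sqrt d\,\|y-y'\|$. ∎

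The last lemma is immediate by induction.

**Lemma 2.6** *If $x_{n+1}=B_nx_n$ with linear contractions $B_n$, then for every sequence $\{z_n\}$ and all $n\ge m$,*
$$\|x_n-z_n\|\le\|x_m-z_m\|+\sum_{l\ge m}\|z_{l+1}-B_lz_l\|.$$

## 3 Split feasibility problem

We begin with the case $T=I$, in which (1.2) is Schu's iteration.

**Theorem 3.1** *Let $K=-K$ be a nonempty closed convex subset of $H_1$. Let $S:K\to K$ be odd and $\{\nu_n\}$-asymptotically nonexpansive, with $\sum\nu_n\log n<\infty$. If $\{\alpha_n\}$ is admissible and $x_1\in K$, then*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nS^nx_n$$
*converges strongly to a fixed point of $S$.*

*Proof* Write
$$w_n=S^nx_n-x_n,\qquad\bar x_n=\frac1n\sum_{h=0}^{n-1}S^hx_n.$$

(1) *Summable quantities.* We have
$$\|x_{n+1}\|^2=\|x_n\|^2-\alpha_nD_n(x_n)-\alpha_n(1-\alpha_n)\|w_n\|^2,\qquad D_n(x_n)\ge-\nu_n\|x_n\|^2.$$
Since $\sum\nu_n<\infty$, the norms $\|x_n\|$ have a finite limit $r$, and $\sum(|D_n(x_n)|+\|w_n\|^2)<\infty$. Inserting $S^{n+1}x_n$, $S^{n+1}x_{n+1}$ and $x_{n+1}$ between $Sx_n$ and $x_n$ gives
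$$\|Sx_n-x_n\|\le(2L+1)\|w_n\|+\|w_{n+1}\|.$$
Consequently the numbers
$$\varepsilon_n=|D_n(x_n)|+\|w_n\|^2+\|Sx_n-x_n\|^2+\nu_n+n^{-3/2}+\frac1n\sum_{j>n^{1/8}}\nu_j$$
are summable. The last term is the only reason for the logarithm in the hypothesis: its sum over $n$ is at most $\sum_j\nu_j(1+8\log j)$.

Let $s\le t$, and form $\omega_j$ from the pair $x_s,x_t$. Splitting the sum at $s^{1/8}$ and using $s^{1/4}\le s\sqrt{\varepsilon_s}$, we get
$$\sum_j\omega_j\le s^{1/4}(\sqrt{\varepsilon_s}+\sqrt{\varepsilon_t})+s\varepsilon_s\lesssim s(\varepsilon_s+\varepsilon_t).\tag{3.1}$$

(2) *We show that $\|\bar x_n-x_n\|\to0$.* Put $c_m(h)=\langle S^hx_m,x_m\rangle$. Fix $1\le h\le m$, and write $x=x_m$, $x'=x_{m+1}$ and
$$\theta=\varepsilon_m+\varepsilon_{m+1}+\nu_h+\nu_{m-h}+\nu_{m+1-h}.$$
For $0\le i\le m$, comparison of $S^ix_m$ with $x_m$ and with $S^mx_m$ gives $|D_i(x_m)|\lesssim\varepsilon_m+\nu_i+\nu_{m-i}$. Hence the squared norms of $x$, $S^hx$, $S^{m-h}x$ and $S^mx$ agree up to $O(\theta)$. So do those of $x'$ and $S^hx'$. By (2.1),
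$$\begin{aligned}\langle S^hx'-S^hx,S^mx\rangle&=\langle x'-x,S^{m-h}x\rangle+O(\theta),\\\langle S^mx,S^{m-h}x\rangle&=\langle S^hx,x\rangle+O(\theta),\\\langle S^mx,S^hx\rangle&=\langle S^{m-h}x,x\rangle+O(\theta).\end{aligned}$$
Also $|\langle S^hx'-S^hx,x'-S^mx\rangle|\le L\|w_m\|^2$. Therefore
$$\begin{aligned}c_{m+1}(h)-c_m(h)&=\langle S^hx'-S^hx,x'\rangle+\langle S^hx,x'-x\rangle\\&=\alpha_m\langle S^mx-x,S^{m-h}x+S^hx\rangle+O(\theta)=O(\theta).\end{aligned}$$

Fix an integer $J\ge1$ and $\delta\in(0,1)$. Since $w_h\to0$, we have $c_{h+J}(h)\to r^2$ as $h\to\infty$. Summing the last estimate over $h+J\le m<n$ gives
$$|c_n(h)-r^2|\le o(1)+C\Big(n\nu_h+\sum_{j\ge J}\nu_j\Big)$$
as $n\to\infty$, uniformly for $\delta n\le h\le n-J$. Average over $0\le h<n$, using boundedness for the remaining $h$. Since $\sum_{h\ge\delta n}\nu_h\to0$,
$$\limsup_n|\langle\bar x_n,x_n\rangle-r^2|\lesssim\delta+\sum_{j\ge J}\nu_j.$$
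Thus $\langle\bar x_n,x_n\rangle\to r^2$. As $\limsup\|\bar x_n\|\le r$, the assertion follows.

(3) *We compare the iteration at two different times.* For $s\le t$, apply (2.2) with $x=x_s$, $y=x_t$ and $h=s$. By (3.1),
$$|t\langle w_s,\bar x_t\rangle+\langle s\bar x_s+w_s,w_t\rangle|\lesssim t\varepsilon_s+s\varepsilon_t.$$
Since $|\langle w_s,w_t\rangle|\le\varepsilon_s+\varepsilon_t$, this yields
$$\Big|\Big\langle\frac{w_s}s,\bar x_t\Big\rangle+\Big\langle\bar x_s,\frac{w_t}t\Big\rangle\Big|\lesssim\frac{\varepsilon_s}s+\frac{\varepsilon_t}t.\tag{3.2}$$
By symmetry, (3.2) holds for all $s,t$.

Now let $s\asymp t$, in either order, and average (2.2) over $0\le h<s$. Lemma 2.2(a) gives
$$D_h(x_s)=D_s(x_s)-D_{s-h}(S^hx_s)\le\varepsilon_s+C\omega_{s-h},$$
and $\omega_{\min\{h,t\}}\le\omega_h+\varepsilon_t$. Using (3.1) again, we obtain
$$\Big|\langle\bar x_s-x_s,\bar x_t\rangle+\frac1t\langle z_s,w_t\rangle\Big|\lesssim\varepsilon_s+\varepsilon_t,\qquad z_s=\sum_{i=1}^s\Big(1-\frac is\Big)S^ix_s.\tag{3.3}$$
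The uniform Lipschitz property gives
$$\|\bar x_{s+1}-\bar x_s\|+\frac1s\|z_{s+1}-z_s\|\lesssim\|w_s\|+\frac1s\lesssim\sqrt{\varepsilon_s}.\tag{3.4}$$
Subtracting the instances $s$ and $s+1$ of (3.3), we conclude that
$$|\langle\bar x_{s+1}-\bar x_s-\alpha_sw_s,\bar x_t\rangle|\lesssim\varepsilon_s+\varepsilon_{s+1}+\varepsilon_t\qquad(s\asymp t).\tag{3.5}$$

(4) *We show that the iterates vary slowly on the time scale $\sigma_n=\sum_{j<n}j\alpha_j$.* We consider only large $n$, so that $\alpha_n\asymp1$ and $\sigma_n\asymp n^2$. Let $X$ and $\bar X$ be the piecewise affine functions with $X(\sigma_n)=x_n$ and $\bar X(\sigma_n)=\bar x_n$. On $[\sigma_n,\sigma_{n+1})$ put
$$Y=\bar x_n,\qquad\psi=(\varepsilon_n+\varepsilon_{n+1})/n.$$
Then $X'=w_n/n$ on the interior of this interval, and $\psi$ is integrable at infinity. By step (2), $X-\bar X$ and $X-Y$ tend to $0$.

If $\sigma\le\tau\le2\sigma$, the indices of the intervals containing $\sigma$ and $\tau$ are comparable. So (3.2), (3.4) and (3.5) give, away from the nodes,
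$$|\langle\bar X'(\sigma),\bar X(\tau)\rangle+\langle\bar X(\sigma),\bar X'(\tau)\rangle|\lesssim\psi(\sigma)+\psi(\tau).$$
Let $0\le h\le b\le\sigma$. Apply this to the pairs $(\sigma,\sigma)$, $(\sigma,\sigma+h)$ and $(\sigma+h,\sigma+h)$. We find, for almost every $\sigma$,
$$\Big|\frac d{d\sigma}\|\bar X(\sigma+h)-\bar X(\sigma)\|^2\Big|\lesssim\psi(\sigma)+\psi(\sigma+h).$$
For fixed $h$, the squared norm tends to $0$ as $\sigma\to\infty$, because $\bar X'\to0$. Integration over $[b,\infty)$ therefore gives $\|\bar X(b+h)-\bar X(b)\|^2\lesssim\int_b^\infty\psi$. Hence
$$\sup_{0\le h\le b}\|X(b+h)-X(b)\|\to0\qquad(b\to\infty).\tag{3.6}$$

(5) *The sequence $\{x_n\}$ is Cauchy.* Inequality (3.2) says that
$$|\langle X'(\sigma),Y(\tau)\rangle+\langle Y(\sigma),X'(\tau)\rangle|\lesssim\psi(\sigma)+\psi(\tau),$$
with no restriction on $\tau/\sigma$. Integrate over $\sigma\in[a,b]$ and average over $\tau\in[b,2b]$:
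$$\Big|\Big\langle X(b)-X(a),\frac1b\int_b^{2b}Y\Big\rangle+\Big\langle\frac1b\int_a^bY,\ X(2b)-X(b)\Big\rangle\Big|\lesssim\int_a^\infty\psi.$$
By (3.6), the second inner product tends to $0$ as $b\to\infty$, and $\frac1b\int_b^{2b}Y-X(b)\to0$. Since
$$\|X(b)-X(a)\|^2=\|X(a)\|^2-\|X(b)\|^2+2\langle X(b)-X(a),X(b)\rangle,$$
it follows that
$$\limsup_{b\to\infty}\|X(b)-X(a)\|^2\le\|X(a)\|^2-r^2+C\int_a^\infty\psi.$$
The right side tends to $0$ as $a\to\infty$, so $\{x_n\}$ converges strongly. Its limit is fixed, because $S$ is continuous and $\|Sx_n-x_n\|\to0$. ∎

Linear mappings are odd. The next theorem therefore shows that Theorem 3.1 has no counterpart for the general split problem.

**Theorem 3.2** *There are separable Hilbert spaces $H_1,H_2$, a linear isometry $A:H_1\to H_2$ and an orthogonal operator $T$ on $H_2$ such that, with $S=I$, we have $\Gamma=\{0\}$ and the following holds for every admissible choice of parameters.*

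*(I) Every sequence (1.2) converges weakly to $0$, but the starting points for which it converges strongly form a proper closed subspace of $H_1$.*

*(II) If $T^n$ is replaced by $T$ in (1.2), the sequence converges strongly for every starting point.*

*Proof* We couple certain directions $b_i$ weakly to auxiliary directions $f_i$, which are usually strongly damped. Near a prescribed time, a rotation inside $T^n$ completes a full turn and the damping of $f_i$ almost disappears. The coupling then removes the $b_i$-component of the iterate. A succession of these approximate projections carries the iterate along an orthonormal sequence.

(1) *Construction.* Fix a sufficiently large absolute constant $k_0$. For $k\ge k_0$ put
$$N_k=(5/4)^k,\qquad L_k=k^2,\qquad\varphi_k=\frac\pi{2L_k},\qquad\lambda_k=L_k^{-2}N_k^{-3/2}.$$
We use indices $i=(k,j)$ with $1\le j\le L_k$, call $k$ the *level* of $i$, and write $\lambda_i=\lambda_k$. Divide $[N_k,N_{k+1})$ into $L_k$ consecutive half-open intervals $I_{k,j}$ of equal length, with midpoints $\tau_{k,j}$.

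Let $H_1$ have the orthonormal basis $\{e_k\}_{k\ge k_0}\cup\{f_i\}$, and let $E$ be the closed span of the $e_k$. For $0\le j\le L_k$ set
$$v_{k,j}=\cos(j\varphi_k)e_k+\sin(j\varphi_k)e_{k+1},\qquad b_{k,j}=\sin(j\varphi_k)e_k-\cos(j\varphi_k)e_{k+1}.$$
Then $v_{k,j}\perp b_{k,j}$, $v_{k,L_k}=v_{k+1,0}$, and
$$v_{k,j-1}=\cos\varphi_k\,v_{k,j}+\sin\varphi_k\,b_{k,j}.$$
Define a skew-adjoint operator by
$$\Lambda x=\sum_i\lambda_i\big(\langle x,b_i\rangle f_i-\langle x,f_i\rangle b_i\big).$$
Its norm is at most $\sum_kL_k\lambda_k<1$.

Let $H'=E\oplus\bigoplus_i(\mathbb R^2\oplus\ell^2(\mathbb Z))$. Define an isometry $J:H_1\to H'$ as follows. It is the identity on $E$, and for $i$ of level $k$ it sends $f_i$ to
$$\big(\sqrt{1-L_k^{-10}}\,(1,0),\ L_k^{-5}\mathbf 1_{\{0\}}\big)$$
in the $i$th summand. Let $V$ be the identity on $E$. On the $i$th summand, let it be the direct sum of the rotation through $2\pi/\tau_i$ and the bilateral shift. For $n\ge1$, the operator $\Delta_n=I-J^*V^nJ$ vanishes on $E$ and satisfies
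$$\Delta_nf_i=\delta_i(n)f_i,\qquad\delta_i(n)=1-(1-L_k^{-10})\cos(2\pi n/\tau_i)>0.$$
Finally, put
$$H_2=H_1\oplus H_1\oplus H',\qquad Ax=8^{-1/2}(\sqrt6\,x,\ x,\ Jx),\qquad T=I\oplus e^\Lambda\oplus V.$$

If $TAx=Ax$, then $\Delta_1x=0$ and $\Lambda x=0$. So $x$ belongs to $E$ and is orthogonal to every $b_{k,L_k}=e_k$. Hence $\Gamma=\{0\}$.

With $h=\gamma/8$, iteration (1.2) becomes $x_{n+1}=B_nx_n$, where
$$B_n=(1-\gamma)I+\gamma A^*T^nA=I-h\big(I-e^{n\Lambda}+\Delta_n\big).$$
Each $B_n$ is a contraction, and it is invertible because $\|I-B_n\|\le\frac12$.

Linear isometries satisfy the hypotheses of [4, Theorem 3.1(I)], so $x_n\rightharpoonup0$. The operator $B_1$ is linear and averaged, with $F(B_1)=\Gamma$, so (II) follows from [9]. Since the $B_n$ are linear contractions, the starting points with $\|x_n\|\to0$ form a closed subspace. It remains to find one point outside it.

(2) *An approximate trajectory.* Put $a_i(n)=n^2\lambda_i^2/\delta_i(n)$. Fix $k$, and abbreviate $N=N_k$ and $L=L_k$. If $N_k\le n\le N_{k+1}+1$ and the level of $i$ differs from $k$ by at most one, then $|n/\tau_i-1|\le0.6$. Therefore
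$$\delta_i(n)\asymp L^{-10}+\Big(\frac{n-\tau_i}N\Big)^2,\qquad a_i(n)\asymp\frac1{NL^4\delta_i(n)}.\tag{3.7}$$
In particular $a_i(n)\lesssim L^6/N$, so $a_i(n)\le1$ by the choice of $k_0$.

For an integer $n\in I_i$, where $i=(k,j)$, define
$$y_n=\cos\varphi_k\,v_i+\sin\varphi_k\prod_{m\in I_i,\ m<n}\big(1-ha_i(m)\big)\,b_i,$$
$$r_n=\sum_l\frac{n\lambda_l}{\delta_l(n)}\langle y_n,b_l\rangle f_l,\qquad z_n=y_n+r_n.$$
At the first integer of $I_i$ we have $y_n=v_{k,j-1}$. Only the $O(L)$ indices $l$ of levels $k-1$, $k$ and $k+1$ contribute to $r_n$. For these, the coefficient $n\lambda_l/\delta_l(n)$ is $O(L^8N^{-1/2})$, and it changes by $O(L^{18}N^{-3/2})$ when $n$ increases by one. In particular $\|r_n\|\to0$ and $\|z_n\|\to1$.

The vector $r_n$ was chosen so that $\Delta_nz_n=n\Lambda y_n$. Also $-n\Lambda r_n=\sum_la_l(n)\langle y_n,b_l\rangle b_l$. Thus, for $n\in I_i$,
$$\begin{aligned}z_{n+1}-B_nz_n={}&\big[y_{n+1}-y_n+ha_i(n)\langle y_n,b_i\rangle b_i\big]+h\sum_{l\ne i}a_l(n)\langle y_n,b_l\rangle b_l\\&+h(I+n\Lambda-e^{n\Lambda})z_n+(r_{n+1}-r_n).\end{aligned}\tag{3.8}$$

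(3) *The errors are summable.* We sum the norms of the four terms in (3.8) over $N_k\le n<N_{k+1}$. Constants may now depend on $\gamma$.

The first term vanishes except at the last integer of each $I_i$. There its norm is at most
$$1-\cos\varphi_k+\varphi_k\exp\Big(-h\sum_{m\in I_i}a_i(m)\Big).$$
By (3.7), the integers with $|m-\tau_i|\le NL^{-5}$ contribute $\gtrsim L$ to the sum in the exponent. The norm is therefore $O(L^{-2})$, and the $L$ intervals together contribute $O(L^{-1})$.

In the second term, $|n-\tau_l|\gtrsim N/L$, so $a_l(n)\lesssim N^{-1}L^{-2}$. There are $O(L)$ relevant indices and $O(N)$ values of $n$. The total is $O(L^{-1})$.

By Taylor's formula, the third term has norm at most $n^2\|\Lambda^2z_n\|$. Only levels within distance three of $k$ enter $\Lambda^2z_n$, so $\|\Lambda^2z_n\|\lesssim(L\lambda_k)^2$. The total is $O(L^{-2})$.

For the fourth term, note that $\sum\|y_{n+1}-y_n\|\lesssim L\varphi_k\lesssim1$. The bounds on the coefficients of $r_n$ then give a total of $O(L^{19}N^{-1/2})$.

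All four bounds are summable over $k$. Choose $m$ with $\sum_{n\ge m}\|z_{n+1}-B_nz_n\|<\frac12$, and use invertibility to choose $x_1$ with $x_m=z_m$. Lemma 2.6 gives $\liminf\|x_n\|\ge\frac12$. ∎

We next give a condition under which both mappings may be present and $A$ is arbitrary.

**Theorem 3.3** *Let $p\in\Gamma$, and let $\eta$ be a gauge with*
$$\int_0^1\frac{\eta(u)}u\,du=\infty.\tag{3.9}$$
*Suppose that $S$ is $\eta$-sectorial at $p$ and $T$ is $\eta$-sectorial at $Ap$. Then, for all admissible parameters and all $x_1$, the sequences $\{x_n\}$ and $\{u_n\}$ in (1.2) converge strongly to a common limit. If $S$ and $T$ are continuous, the limit belongs to $\Gamma$.*

*Proof* By translation, assume $p=0$. Put $E_n=\|x_n\|^2-\|x_{n+1}\|^2$, and let $D_n^S$ and $D_n^T$ be as in Lemma 2.5. Expanding (1.2) gives
$$\begin{aligned}\|u_n\|^2&\le\|x_n\|^2-\gamma D_n^T(Ax_n)-\gamma(1-\gamma\|A\|^2)\|(T^n-I)Ax_n\|^2,\\\|x_{n+1}\|^2&=\|u_n\|^2-\alpha_nD_n^S(u_n)-\alpha_n(1-\alpha_n)\|S^nu_n-u_n\|^2.\end{aligned}$$
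Thus $E_n\ge0$ and $\sum E_n<\infty$. For large $n$, each of
$$D_n^T(Ax_n),\quad D_n^S(u_n),\quad\|(T^n-I)Ax_n\|^2,\quad\|S^nu_n-u_n\|^2,\quad\|u_n-x_n\|^2$$
is $O(E_n)$. For large $s\le t$, inequality (2.4) gives
$$\begin{aligned}\langle x_{s+1}-x_s,x_t\rangle&=\gamma\langle(T^s-I)Ax_s,Ax_t\rangle+\alpha_s\langle S^su_s-u_s,u_t\rangle+\alpha_s\langle S^su_s-u_s,x_t-u_t\rangle\\&\lesssim E_s+E_t+q_t\sqrt{E_sE_t}+t^{-2}.\end{aligned}$$
Sum over $m\le s<t$, and use $\|x_t-x_m\|^2=\|x_m\|^2-\|x_t\|^2+2\langle x_t-x_m,x_t\rangle$. This yields
$$\|x_t-x_m\|^2\lesssim\sum_{s\ge m}E_s+tE_t+q_t\sum_{s\le t}\sqrt{E_sE_t}+\frac1t.\tag{3.10}$$

Let $\epsilon_k=\sum_{2^k\le s<2^{k+1}}E_s$, and choose $t_k\in[2^k,2^{k+1})$ with $E_{t_k}\le2^{-k}\epsilon_k$. Then $t_kE_{t_k}\to0$, and
$$q_{t_k}\sum_{s\le t_k}\sqrt{E_sE_{t_k}}\le\frac{\beta_k}{\eta(8^{-k-1})},\qquad\beta_k=\sum_{j=0}^k2^{(j-k)/2}\sqrt{\epsilon_j\epsilon_k}.$$
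We have $\sum\beta_k<\infty$, whereas $\sum\eta(8^{-k-1})=\infty$ by (3.9). So the quotient tends to $0$ along a subsequence. Along it, (3.10) gives
$$\limsup\|x_{t_k}-x_m\|^2\lesssim\sum_{s\ge m}E_s$$
for every large $m$. Hence $\{x_n\}$ is Cauchy, and $\{u_n\}$ has the same limit.

Along the same subsequence, $q_{t_k}E_{t_k}\to0$. By (2.5), $Su_{t_k}-u_{t_k}\to0$ and $TAx_{t_k}-Ax_{t_k}\to0$. This proves the last assertion. ∎

**Theorem 3.4** *For a gauge $\eta$, the following are equivalent.*

*(I) Condition (3.9) holds.*

*(II) Iteration (1.2) converges strongly for every bounded linear $A$, all normal operators $S,T$ with spectra in $\Omega_\eta$, all admissible parameters and all starting points.*

*If (3.9) fails, a counterexample exists with $A=I$, any prescribed $\gamma\in(0,1)$, and $\{\alpha_n\}$ taking any two prescribed distinct values in $(0,1)$.*

*Proof* Proposition 2.4(b) and Theorem 3.3 show that (I) implies (II). Suppose that the integral is finite. Then $\eta(0+)=0$, and the numbers $\mu_k=\eta(2^{2-k})+2^{-k}$ are summable.

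(1) *Construction.* Let $a_k$ alternate between the two prescribed values. Take an orthonormal basis $\{e_k\}_{k\ge k_0}$, with $k_0$ large. The constants below do not depend on $k_0$. For $k\ge k_0$ put
$$J_kx=\langle x,e_k\rangle e_{k+1}-\langle x,e_{k+1}\rangle e_k,$$
and define $\theta_k$ by
$$(a_k-a_{k+1})\,\theta_k\sum_{2^k\le n<2^{k+1}}n=\frac\pi2.$$
Then $|\theta_k|\asymp4^{-k}$. Consider the skew-adjoint operators
$$\Theta=\sum_k\theta_kJ_k,\qquad\Phi=-\frac1\gamma\sum_ka_{k+1}\theta_kJ_k.$$
Because the $a_k$ alternate,
$$a_k\Theta+\gamma\Phi=(a_k-a_{k+1})\theta_kJ_k\quad\text{on }\operatorname{span}\{e_k,e_{k+1}\}.\tag{3.11}$$

Put $g(0)=0$ and $g(\theta)=3\theta\int_{2\theta}^{4\theta}\eta(u)\,du/u$. This function is continuous, and for small $\theta>0$,
$$2\theta\eta(2\theta)\le g(\theta)\le3\theta\eta(4\theta)\le\theta.$$
Define normal contractions by
$$S=\exp\big(\Theta-g(|\Theta|)\big),\qquad T=\exp\big(\Phi-g(|\Phi|)\big).$$
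Their spectral points have the form $\lambda=e^{\pm i\theta-g(\theta)}$ with $\theta\ge0$ small. They satisfy $|1-\lambda|\le2\theta$ and $1-|\lambda|^2\ge g(\theta)$, so they lie in $\Omega_\eta$.

Take $\alpha_n=a_k$ for $2^k\le n<2^{k+1}$ with $k\ge k_0$, and $\alpha_n=a_{k_0+1}$ for $n<2^{k_0}$. Let $B_n$ be the linear contraction that performs step $n$ of (1.2) with $A=I$.

(2) *An approximate trajectory.* Let $n<2^{k+1}$, and let $z$ be a vector of bounded norm in the span of those $e_l$ with $|l-k|\le2$. Then $\|\Theta z\|\lesssim4^{-k}$ and $\|\Theta^2z\|\lesssim16^{-k}$. Separating the cases $\theta\le2^{-k}$ and $\theta>2^{-k}$ gives
$$g(\theta)\le3\eta(2^{2-k})\theta+2^k\theta^2,$$
so $\|g(|\Theta|)z\|\lesssim4^{-k}\mu_k$. Hence
$$\|S^nz-z-n\Theta z\|\le n\|g(|\Theta|)z\|+n^2\|\Theta^2z\|\lesssim2^{-k}\mu_k.$$
The same estimate holds for $T$ and $\Phi$. For a unit vector $z\in\operatorname{span}\{e_k,e_{k+1}\}$, apply the estimate for $T$ to $z$ and the estimate for $S$ to $z+\gamma n\Phi z$. Since $n^2\|\Theta\Phi z\|\lesssim4^{-k}$,
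$$B_nz=z+n(\alpha_n\Theta+\gamma\Phi)z+O(2^{-k}\mu_k).\tag{3.12}$$

Put $z_n=e_{k_0}$ for $n\le2^{k_0}$, and
$$z_{n+1}=\exp\big(n(a_k-a_{k+1})\theta_kJ_k\big)z_n\qquad(2^k\le n<2^{k+1},\ k\ge k_0).$$
Then $z_{2^k}=e_k$. For $n<2^{k_0}$ we have $(\alpha_n\Theta+\gamma\Phi)e_{k_0}=0$. Together with (3.11) and (3.12), this gives
$$\sum_{n\ge1}\|z_{n+1}-B_nz_n\|\lesssim\sum_{k\ge k_0}\mu_k.$$
Choose $k_0$ so that the left side is less than $\frac14$, and take $x_1=e_{k_0}$. By Lemma 2.6, $\|x_{2^k}-e_k\|<\frac14$ for all $k\ge k_0$. Thus $\{x_n\}$ is not Cauchy. ∎

For example, if $\eta(u)=(\log(2e/u))^{-\beta}$ with $\beta\ge0$, assertion (II) holds exactly when $\beta\le1$. Some tangential approach of the spectra to $1$ is therefore permitted.

**Remark 3.5** Several ingredients have earlier sources.

- The near-preservation of inner products by odd mappings, on which (2.1) rests, is the mechanism of [9, 11]. Estimate (2.2) and the time change in Theorem 3.1 make it usable when the mapping changes at every step.
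- The use of evenness in Proposition 2.4(a) follows Bruck [10].
- Bounding $\|x_t-x_m\|^2$ by losses of norm, as in (3.10), is in the spirit of Sakai [13]. A related result for products of decreasing positive contractions is due to Ando, Miyamoto and Ozawa [14].
- Turning a vector through a right angle by many small projections is the device behind the divergent products of Kopecká, Müller and Paszkiewicz [15, 16]. There the order of the factors is chosen freely. In Theorem 3.2 the order is prescribed by (1.2), and the powers themselves produce the approximate projections.

**Remark 3.6** Theorems 3.1 and 3.3 remove semi-compactness from the strong convergence assertions of [4] for the stated classes, without changing the iteration. Theorem 3.2 shows that it cannot simply be deleted from Theorems 3.1–3.3 of [4], even for linear isometries and constant parameters. We have not decided whether the factor $\log n$ in Theorem 3.1 is necessary, or whether (3.9) remains the exact threshold when $\{\alpha_n\}$ is required to be constant.
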